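# The Price of Unpredictability in Bayesian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A helper privately describes the i.i.d. states of a finite repeated zero-sum game to one player. Rate-distortion theory suggests that a target payoff should cost a minimum of mutual information, $R_0$. Cuff showed that an opponent who knows the protocol can force a higher rate. He gave an achievable rate and asked whether it can be improved. We prove that his rate never exceeds $R_0+\log k+\log(R_0+1)+3$ bits, where $k$ is the number of pure strategies of the opponent, whether or not the opponent knows the state. No protocol works below $R_0$, so this limits every possible improvement.

Two families of games show how sharp the bound is. Both exist for every $k\ge2$, reach arbitrarily large $R_0$, and have an opponent who knows the state. In the first, every protocol needs at least $R_0+\log k+\log(R_0+1)-13$ bits. In the second, $R_0+2$ bits suffice, while Cuff's rate is within $2\log\log(8k)+18$ bits of our upper bound.

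## I. Introduction

Good play in a zero-sum game is usually random, and in a Bayesian game it must also be correlated with the state. These requirements compete when the player learns the state from a rate-limited helper. An efficient source code leaves few action sequences compatible with the states, and an opponent who knows the code can anticipate them.

Cuff [1] introduced this problem. He observed that mutual information can be too small a rate, while Wyner's common information [2] can be more than is needed. He gave a scheme that interpolates between the two, and suggested layered and non-stationary schemes that might do better. The optimal tradeoff is listed as open in [3]. Schieler and Cuff [4] solved a related problem with a public message and a separate secret key. For games without a state, the randomness needed for good play is studied in [5] and [6].

In this work we ask how large the extra rate can be. Let $R_0$ be the mutual information rate, $R^*$ the optimal rate, and $R_C$ the rate in Cuff's theorem. For every finite game in which the opponent has $k$ pure strategies, we show that
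$$R_0\le R^*\le R_C\le R_0+\log k+\log(R_0+1)+3 .$$
The gap does not otherwise depend on the payoffs, the number of states, or the number of actions of the helped player. No payoff is sacrificed.

When the opponent knows the state, the gap can fall on either side of $R^*$. For every $k\ge2$ there are games, with $R_0$ at least of order $\log k$, in which $R^*-R_0$ accounts for all of it up to an absolute constant. There are others in which $R_C-R^*$ accounts for all of it up to $2\log\log(8k)$ plus a constant. In particular, Cuff's bound is not tight.

The closest technique is one-shot channel simulation [7], [8]. The strong functional representation lemma of Li and El Gamal [9], sharpened in [10], writes an action $A$ as a function of the state $S$ and an independent codebook $W$, with $H(A|W)\le I(S;A)+\log(I(S;A)+1)+O(1)$. An opponent who knows $S$ and $W$ then knows $A$. Sending $W$ secretly, using the cardinality bound of [9], costs a rate that grows with the alphabets. We instead construct a codebook that can be published without helping the opponent.

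Logarithms are in base 2, and $[N]=\{1,\dots,N\}$.

## II. Example – Password Game

Fix an integer $m\ge1$ and a multiple $N$ of $4^m$. A *password set* $Z$ is generated in two steps. First a level $L$ is drawn uniformly from $\{m,\dots,2m-1\}$. Then $Z$ is drawn uniformly among the subsets of $[N]$ of size $N2^{-L}$. Thus $Z$ determines $L$, we have $\mathbb EL=(3m-1)/2$, and every fixed set $F$ satisfies
$$\Pr(F\subseteq Z\mid L)\le 2^{-L|F|}.\tag{1}$$

In the *password game* there are $k\ge 2$ doors, and the state $S=(Z_1,\dots,Z_k)$ consists of independent password sets with $N=4^m$. Player A chooses a door and a password, $A=(C,X)$. This action is *valid* if $X\in Z_C$. Player B guards one door $B$. Player A scores 1 if the action is valid and $C\ne B$, and scores 0 otherwise.

If both players know the state, the value is $1-1/k$. Player A attains it by choosing $C$ uniformly and $X$ uniformly in $Z_C$. This strategy has $I(S;A)=\mathbb EL$.

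A simple helper picks a random door, names it, names its level, and gives the position of its first valid password. This takes $\mathbb EL+\log k+\log m+O(1)$ bits. In ordinary source coding, long blocks would remove the overhead. Section V shows that for $m\ge\log k$ no protocol removes more than a constant number of these bits. Section IV shows that no game has a substantially larger overhead.

## III. Three Rates

Consider a finite game with payoff $\Pi(a,b,s)$, where $b\in[k]$, and i.i.d. states. In a protocol of block length $n$ and rate $R$, the helper sees $S^n$ and sends Player A a random message $M$ with at most $2^{nR}$ values. Both players see all past states and actions and may randomize privately. Player B knows the protocol but not $M$. He is *informed* if he also sees $S^n$ in advance, and *uninformed* otherwise.

For jointly distributed $(S,A,W)$, let $\underline\Pi^{(W)}$ be the minimum of $\mathbb E\,\Pi(A,B,S)$ over the responses of Player B. A response is a function of $(S,W)$ if he is informed and a function of $W$ if he is not. Write $\underline\Pi$ when $W$ is constant. Then $\underline\Pi^{(W)}\le\underline\Pi$, and $\underline\Pi$ is concave in $p_{A|S}$. Call a payoff $P$ *feasible* if $\underline\Pi\ge P$ for some $p_{A|S}$.

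The *mutual information rate* is
$$R_0(P)=\min\{I(S;A):\underline\Pi\ge P\}.$$

The *optimal rate* $R^*(P)$ is the least $R$ such that, for every $\epsilon>0$, some protocol of rate at most $R+\epsilon$ guarantees an expected average payoff of at least $P-\epsilon$.

To define *Cuff's rate*, take a Markov chain $S-U-A$ and a payoff $P'<\underline\Pi$. Set $\alpha=0$ if $P'\le\underline\Pi^{(U)}$, and $\alpha=(P'-\underline\Pi^{(U)})/(\underline\Pi-\underline\Pi^{(U)})$ otherwise. Theorem V.1 of [1] states that $P'$ is achievable at every rate above
$$\begin{cases}I(U;S)+\alpha I(U;A|S),&\text{informed opponent},\\ \max\{I(U;S),\ \alpha I(U;S,A)\},&\text{uninformed opponent}.\end{cases}\tag{2}$$
Let $R_C(P)$ be the limit as $P'\uparrow P$ of the infimum of (2). Thus $R^*(P)\le R_C(P)$.

Our lower bounds start from a standard converse argument, of the kind used in [3] and [4].

**Lemma III.1.** *For feasible $P$ there are a finite Markov chain $S-U-A$ and a function $W$ of $U$ such that*
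$$R^*(P)\ge I(U;S),\qquad R^*(P)\ge I(U;A|W),\qquad \underline\Pi^{(W)}\ge P .$$
*In particular, $R^*(P)\ge R_0(P)$.*

*Proof.* Take a protocol of rate $R$. Put $W_t=(S^{t-1},A^{t-1})$ and $U_t=(M,W_t)$. Define the strategy of Player B stage by stage as a pure best response given $(S_t,W_t)$ if he is informed, and given $W_t$ if he is not. His past actions are then functions of $W_t$, so the joint law factors as $p(s^n)p(m|s^n)\prod_tp(a_t|u_t)$. Hence $S_t-U_t-A_t$ and $S_t-(M,S^{t-1})-A^{t-1}$ are Markov chains, and
$$nR\ge I(M;S^n)=\sum_t I(M,S^{t-1};S_t)=\sum_tI(U_t;S_t),$$
$$nR\ge I(M;S^n,A^n)=\sum_tI(M;S_t,A_t|W_t)\ge\sum_tI(U_t;A_t|W_t).$$
Choose $t$ uniformly and include it in $W$ and $U$. The average payoff is then $\underline\Pi^{(W)}$.

Carathéodory's theorem bounds the alphabet of $W$, and then that of $U$ given $W$, independently of $n$. It does so while preserving $p_S$, both mutual informations, and the payoff. Compactness lets $\epsilon\to0$. The last assertion follows from $I(U;S)\ge I(A;S)$ and $\underline\Pi\ge\underline\Pi^{(W)}$. ∎

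## IV. Secret Codebook not Necessary

Player B may learn a great deal about the action from the codebook. His decision, however, depends only on $k-1$ expected payoff differences. The codebook is useless to him if it leaves those expectations unchanged in every state.

Let $\mu$ be the distribution of $A$, with actions of probability zero removed. As in [9], the codebook is a family $W=(\tau_a)$ of independent exponential random variables with rates $\mu(a)$. To preserve $d$ expectations, put $k=d+1$ and give action $a$ the cost
$$\ell_a=\log(1+\tau_a/k).$$

The first lemma concerns a random linear program. Its proof adapts the counting of decisive constraints due to Clarkson [11] and to Gärtner and Welzl [12].

**Lemma IV.1.** *Let $q$ be a distribution on actions with support $\mathcal A'$. For $a\in\mathcal A'$ let $g_a\in\mathbb R$ and $f_a\in\mathbb R^d$, with $\sum_aq_af_a=0$. Then*
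$$\mathbb E\,\inf_{\theta\in\mathbb R^d}\ \max_{a\in\mathcal A'}\,(g_a+\theta\cdot f_a-\ell_a)\ \ge\ \langle q,g\rangle-D(q\|\mu)-1 .$$

*Proof.* The maximum is at least $\langle q,g-\ell\rangle$ for every $\theta$, and it is integrable at $\theta=0$. By dominated convergence we may restrict $\theta$ to a closed cube $\Theta$ centered at the origin. The infimum is then the least $v$ for which some $\theta\in\Theta$ satisfies
$$x_a(v,\theta):=2^{\,g_a+\theta\cdot f_a-v}\le1+\tau_a/k\qquad(a\in\mathcal A').$$
Let $(v^*,\theta^*)$ be the lexicographically least feasible point, and put $x_a^*=x_a(v^*,\theta^*)$. Call $a$ *pivotal* if deleting its constraint changes this point.

At most $k$ actions are pivotal. Indeed, each constraint defines a convex subset of $\mathbb R\times\Theta\subset\mathbb R^k$. The points lexicographically below $(v^*,\theta^*)$ form one more convex set, and all these sets together have empty intersection. By Helly's theorem some $k+1$ or fewer of them have empty intersection. The extra set must be among them, so at most $k$ constraints already determine the optimum.

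Let $y_a$ be the value of $x_a$ at the optimum of the program without constraint $a$. If that is the only constraint, set $y_a=\infty$ and call $a$ pivotal. The threshold $t_a=k(y_a-1)^+$ is independent of $\tau_a$. If $\tau_a\ge t_a$, then constraint $a$ already holds at that optimum, so $x_a^*=y_a$. If $\tau_a<t_a$, then $a$ is pivotal, and $x_a^*\le1+\tau_a/k$ by feasibility. In both cases
$$k(x_a^*-1)\le\min(\tau_a,t_a).$$

The exponential distribution satisfies $\mu(a)\,\mathbb E\min(\tau_a,t_a)=\Pr(\tau_a<t_a)$. Summing over $a$ gives
$$k\,\mathbb E\sum_a\mu(a)(x_a^*-1)\le\sum_a\Pr(a\text{ is pivotal})\le k .$$
Hence $\mathbb E\sum_a\mu(a)x_a^*\le2$. Finally,
$$v^*=\log\sum_a\mu(a)2^{\,g_a+\theta^*\cdot f_a}-\log\sum_a\mu(a)x_a^* .$$
By Jensen's inequality and $\sum_aq_af_a=0$, the first logarithm is at least $\langle q,g\rangle-D(q\|\mu)$. By Jensen's inequality again, the second has expectation at most 1. ∎

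**Lemma IV.2** (Representation with preserved expectations). *Let $S$ and $A$ be finite, let $I=I(S;A)$, and let $f(s,a)\in\mathbb R^d$. There is a random variable $W$, jointly distributed with $(S,A)$ and independent of $S$, such that*
$$\mathbb E[f(S,A)\mid S,W]=\mathbb E[f(S,A)\mid S]\quad\text{almost surely},$$
$$H(A|W)\le I+\log(d+1)+\log(I+1)+2 .$$

*Proof.* Fix $s$. Put $q=p_{A|S=s}$ and $f_a=f(s,a)-\mathbb E[f(S,A)|S=s]$. Let $\mathcal Q$ be the polytope of distributions $r$ on the support of $q$ with $\sum_ar_af_a=0$, and define
$$\Psi(g)=\mathbb E\max_{r\in\mathcal Q}\langle r,g-\ell\rangle-\langle q,g\rangle .$$
By linear programming duality, the maximum equals the infimum in Lemma IV.1. So $\Psi\ge-D(q\|\mu)-1$.

The function $\Psi$ is convex and depends only on the projection of $g$ onto the span of $\mathcal Q-q$. It is coercive on that span, because $q$ lies in the relative interior of $\mathcal Q$. It therefore has a minimizer.

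Since $\ell$ has a density, for each $g$ the maximizer $r(W)$ is almost surely unique. By dominated convergence, $\Psi$ is differentiable with gradient $\mathbb E\,r(W)-q$. At the minimizer we obtain
$$\mathbb E\,r(W)=q,\qquad \mathbb E\langle r(W),\ell\rangle=-\Psi(g)\le D(q\|\mu)+1 .$$

Do this for every $s$. Take $W$ independent of $S$, and draw $A$ from the distribution $r(W)$ belonging to the realized state. Then $(S,A)$ has the required law, the conditional expectations are preserved, and $\mathbb E\,\ell_A\le I+1$.

For $\eta>0$ put $\phi_a=(\eta/k)(1+\tau_a/k)^{-1-\eta}$. The density of $\tau_a$ is at most $\mu(a)$, so
$$\mathbb E\sum_a\phi_a\le\int_0^\infty\frac\eta k\,(1+t/k)^{-1-\eta}\,dt=1 .$$
Consequently,
$$H(A|W)\le\mathbb E[-\log\phi_A]+\mathbb E\log\sum_a\phi_a\le\log\frac k\eta+(1+\eta)(I+1).$$
Choose $\eta=(\log e)/(I+1)$, and note that $1+\log e-\log\log e<2$. ∎

**Theorem IV.3** (Upper bound on the price). *In a finite game where Player B has $k$ pure strategies, whether he is informed or not, every feasible $P$ satisfies*
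$$R_0(P)\le R^*(P)\le R_C(P)\le R_0(P)+\log k+\log(R_0(P)+1)+3 .$$
*Moreover, some strategy $p_{\hat A|S}$ with $\underline\Pi\ge P$ has entropy $H(\hat A)$ at most the right-hand side.*

*Proof.* Take $p_{A|S}$ attaining $R_0(P)$. Apply Lemma IV.2 to the $k-1$ differences $\Pi(a,b,s)-\Pi(a,1,s)$, for $b=2,\dots,k$.

Each value $w$ defines a strategy $p_{A|S,W=w}$ for the original state distribution. Its payoff $\underline\Pi$ equals $\mathbb E[\Pi(A,1,S)|W=w]$ plus a term determined by the preserved expectations. That term is the same as for $p_{A|S}$. So these strategies have average payoff at least $P$ and average action entropy $H(A|W)$.

We reduce to two codebooks as in [9]. The average entropy–payoff pair lies in a triangle whose vertices belong to three values of $w$. Decrease the entropy coordinate until it reaches a side of the triangle, and let $p_{\hat A|S}$ be the corresponding mixture of two strategies. Then $\underline\Pi\ge P$ by concavity, and $H(\hat A)\le H(A|W)+1$.

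With $U=\hat A$, both expressions in (2) are at most $H(\hat A)$ for every $P'<P$. The other two inequalities were given in Section III. ∎

The resulting protocol is elementary. The helper draws each action from $p_{\hat A|S}$ and compresses the actions losslessly. If variable-length messages are allowed, a helper who sees only the current state can do the same with one more bit per iteration on average.

## V. Shortcomings of Mutual Information

We return to the password game. Variation over many scales causes a logarithmic loss in one-shot channel simulation [8], [9], and the random level $L$ borrows this idea. Here the loss must survive arbitrary block coding. We must therefore allow the opponent's side information to be correlated with the state.

We repeatedly use one fact, which we call the *support bound*. A distribution concentrated on an event of reference probability at most $2^{-x}$ has divergence at least $x$ from the reference.

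**Lemma V.1.** *Let $Z$ be a password set with level $L$, let $X\in Z$ almost surely, and let $V$ be finite with $\rho=I(V;Z)$. Order $[N]$ by decreasing $p(x|V)$, breaking ties by a fixed rule. Let $K$ be the rank of $X$, and put $J=\lfloor\log K\rfloor$ and $G=H(J-L)$. Then*
$$I(V,X;Z)\ge\mathbb EL+\log m-G,\tag{3}$$
$$H(X|V)\ge\mathbb EJ+\log m-G-\rho-1,\tag{4}$$
$$\mathbb E(L-J)^+\le2\rho+2.55 .\tag{5}$$

*Proof.* We have $I(V,X;L)\ge I(J;L)\ge\log m-G$. The support bound and (1) give $I(V,X;Z|L)\ge\mathbb EL$. Adding these proves (3).

Given $V$, let $p_1\ge p_2\ge\cdots$ be the ordered probabilities, and put $Q_j=2^{j-1}p_{2^j}$ for $j\ge0$. Monotonicity gives $\sum_jQ_j\le1$ and $-\log p_K\ge J-1-\log Q_J$. Hence $H(X|V)\ge\mathbb EJ-1+H(J|V)$. Since $H(J|V)\ge I(J;L|V)\ge I(J;L)-\rho$, this proves (4).

Let $J_0\le J$ be the value of $J$ for the first element of $Z$ in the order. It is a function of $(V,Z)$. Under the product law $p_Vp_Z$, a union bound gives $\Pr(L-J_0\ge t)\le2^{1-t}$ for integers $t\ge1$. Under that law, therefore,
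$$\mathbb E\,2^{(L-J_0)^+/2}\le1+\sum_{t\ge1}\bigl(2^{t/2}-2^{(t-1)/2}\bigr)2^{1-t}=1+\sqrt2 .$$
The Donsker–Varadhan inequality now gives $\tfrac12\mathbb E(L-J_0)^+\le\rho+\log(1+\sqrt2)$ under the true law. This proves (5). ∎

Information revealed to the opponent is informative about the chosen door only to the extent that it is informative about an average door. It must therefore be paid for $k$ times. This is what prevents block coding from removing the loss.

**Theorem V.2** (Both terms are necessary). *Let $k\ge2$ and $m\ge\log k$. In the password game with an informed opponent and $P=1-1/k$, we have $R_0(P)=(3m-1)/2$ and*
$$R^*(P)\ge R_0(P)+\log k+\log(R_0(P)+1)-13 .$$

*Proof.* Put $R=R^*(P)$, and take $(U,W,A)$ from Lemma III.1, with $A=(C,X)$. Given $(S,W)$, the average payoff over the $k$ choices of Player B is $1-1/k$ times the probability that $A$ is valid. So $\underline\Pi^{(W)}\ge P$ forces $A$ to be valid almost surely, and forces $C$ to be uniform and independent of $(S,W)$.

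We first limit the private randomization of Player A. Let $F_u$ be the support of $p_{A|U=u}$. Because $S-U-A$ is a Markov chain, every action in $F_U$ is valid. Condition on the levels $L_1,\dots,L_k$ and apply (1) and the support bound. This gives
$$I(U;S)\ge\mathbb E\sum_{(c,x)\in F_U}L_c\ \ge\ \mathbb EL+m(\mathbb E|F_U|-1).\tag{6}$$
The same argument with $U=A$ applies to any optimal strategy. Together with Section II, it shows that $R_0(P)=\mathbb EL$.

We may assume $R-\mathbb EL\le\log k+\log m\le 2m$, since otherwise (9) below holds already. Then (6) gives $H(A|U)\le\log\mathbb E|F_U|\le\log3<1.6$.

Apply Lemma V.1 with $Z=Z_C$ and $V=(W,C)$, so that $\rho=\frac1k\sum_cI(W;Z_c)$. The sets $Z_c$ are independent given $C$, so
$$R\ge I(W,X;S|C)\ge\sum_cI(W,X;Z_c|C)\ge I(V,X;Z)+(k-1)\rho .$$
In the last step, for each value of $C$, we keep the term of the chosen door and drop $X$ from the other terms. Also,
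$$R\ge I(U;A|W)=\log k+H(X|V)-H(A|U).$$

Put $\Delta=\mathbb E(J-L)^+$. Comparing the law of $J-L$ with the distribution proportional to $2^{-|t|/8}$ on the integers, and using (5), we get
$$G\le\tfrac18\mathbb E|J-L|+4.53\le\tfrac18\Delta+\tfrac14\rho+4.85 .$$
By (5) we also have $\mathbb EJ\ge\mathbb EL+\Delta-2\rho-2.55$. Write $\delta=R-\mathbb EL-\log m$. Substituting (3) and (4) into the two bounds on $R$ gives
$$\delta\ge(k-\tfrac54)\rho-\tfrac18\Delta-4.85,\tag{7}$$
$$\delta\ge\log k+\tfrac78\Delta-\tfrac{13}4\rho-10 .\tag{8}$$

Average (7) and (8) with weights $5/(k+4)$ and $(k-1)/(k+4)$. For $k\ge2$ the resulting coefficients of $\rho$ and $\Delta$ are nonnegative. Since $5\log k/(k+4)<1.3$, we conclude that
$$R\ge\mathbb EL+\log k+\log m-11.3 .\tag{9}$$
Finally, $R_0(P)+1\le2m$. ∎

The opponent in Lemma III.1 never looks at future states. So Theorem V.2 holds even if he sees only the current state and the past.

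## VI. The Room for Improvement

In the password games of Theorem V.2, Cuff's rate is within 16 bits of optimal. We now give games in which nearly the whole gap can be recovered.

The *circulation game* is played on the complete directed graph with vertex set $[k]$. Let $N=k(k-1)4^m$, and draw $L$ as before. Give the $k(k-1)$ edges disjoint sets $Z_e\subset[N]$, each of size $2^{2m-L}$, uniformly at random. Their union $Z$ is a password set. The state consists of these sets and an independent string $\omega$ of
$$h=\Bigl\lfloor\log\tbinom k2\Bigr\rfloor+m$$
fair bits.

Player A chooses a pair $(x,\omega')$, which is valid if $x\in Z$ and $\omega'=\omega$. Player B chooses a vertex. A valid action with $x\in Z_e$ scores $1$ if that vertex is the tail of $e$, scores $-1$ if it is the head, and scores $0$ otherwise. An invalid action scores $-1$.

Averaging over vertices shows that Player A cannot guarantee more than 0. Against an informed opponent, a strategy attains 0 exactly when it is always valid and its edge distribution in each state is a circulation, with equal flow into and out of every vertex.

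**Theorem VI.1** (Improvement on Cuff's rate). *Let $k\ge2$ and $m\ge2\log k$. In the circulation game with an informed opponent and $P=0$, we have $R_0=h+(3m-1)/2$ and*
$$R^*\le R_0+2,\qquad R_C\ge R_0+\log k+\log(R_0+1)-2\log\log(8k)-15 .$$

*Proof.* As in (6), every chain $S-U-A$ with $A$ almost surely valid satisfies
$$I(U;S)\ge h+\mathbb EL+m(\mathbb E|F_U|-1).\tag{10}$$
A uniformly random valid action is optimal and has $I(S;A)=h+\mathbb EL$. This identifies $R_0$.

*A protocol.* We use the bits-back idea [13], with current play carrying information about later states as in [14]. At time $t$ the helper reads the first $\lfloor\log\binom k2\rfloor+2m-L_t$ bits of $\omega_{t+1}$, using zeros when $t=n$. These bits specify an unordered pair of vertices and a position in a list of length $2^{2m-L_t}$. A private fair coin orients the pair into an edge $e$. The password $X_t$ is the element of the current $Z_e$ in the specified position.

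The message consists of $\omega_1$, the passwords $X^n$, and the remaining $L_t-m$ bits of each $\omega_{t+1}$. Player A plays $(X_t,\omega_t)$. After seeing $S_t$, he knows $L_t$ and recovers the pair and the position from $X_t$. He therefore knows $\omega_{t+1}$ in time.

The fair orientation makes the expected payoff 0 against every strategy of Player B. By the law of large numbers, the message overflows with vanishing probability at any rate above
$$\log N+\mathbb EL-m<R_0+2 .$$

*Reduction of $R_C$ to an entropy.* By Carathéodory's theorem, the alphabet of $U$ in (2) may be bounded. Let $P'\uparrow0$ and pass to a limit of nearly optimal chains. The limit has $\underline\Pi=0$ and $R_C\ge I(U;S)$.

If $I(U;S)\ge R_0+m$, then (12) below holds, because $m\ge\log k+\log m-1$. Otherwise (10) gives $\mathbb E|F_U|<2$. Then $H(A|U)\le1$, and $|F_U|=1$ with positive probability. A single edge is not a circulation, so $\underline\Pi^{(U)}<0$. Hence $\alpha\to1$ along the sequence, and
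$$R_C\ge I(U;S,A)\ge H(A)-1=h+H(X|\omega)-1 .\tag{11}$$
We apply Lemma V.1 with $V=\omega$, so that $\rho=0$.

*Cycles need passwords of high rank.* Condition on $\omega$ and $L$, which fixes the order of $[N]$. Let $K_e$ be the least rank in $Z_e$. Let $\Lambda$ be the minimum, over simple directed cycles, of the average of $\log K_e$ along the cycle. A circulation of total mass one is a mixture of uniform distributions on such cycles. Therefore $\mathbb E[\log K|S]\ge\Lambda$.

Put $p=2|Z_e|/N\le2^{2-L}/k^2$. For $t\le k$, the probability that $t$ specified passwords belong respectively to $t$ specified distinct edges is at most $p^t$. A union bound over the indices with $p\kappa_i<1$ gives
$$\Pr(K_{e_i}\le\kappa_i\text{ for all }i\le t)\le\prod_i\min(1,p\kappa_i).$$
Integrating, we obtain for $0<\gamma<1$
$$\mathbb E\prod_{i\le t}K_{e_i}^{-\gamma}\le\Bigl(\int_0^\infty\min(1,pz^{-1/\gamma})\,dz\Bigr)^t=\Bigl(\frac{p^\gamma}{1-\gamma}\Bigr)^t .$$

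Let $\xi=(1-\gamma)/(2kp^\gamma)$. There are at most $k^t$ cycles of length $t$, so the sum over all cycles of $\prod_e\xi K_e^{-\gamma}$ has expectation at most 1. Applying $z\le1+z^t$ to the minimizing cycle gives $\mathbb E[\xi2^{-\gamma\Lambda}]\le2$. By Jensen's inequality,
$$\mathbb E\Lambda\ge-\log p-\frac{\log(4k)-\log(1-\gamma)}{\gamma}.$$
Choose $\gamma=\log(4k)/\log(8k)$. The right-hand side is then at least $L+\log k-\log\log(8k)-5.7$. Removing the conditioning and using $J>\log K-1$, we find
$$y:=\mathbb E(J-L)\ge\log k-\log\log(8k)-6.7 .$$

*Conclusion.* By (5), $y\ge-2.55$ and $\mathbb E|J-L|\le y+5.1$. An integer random variable with mean absolute value $a$ has entropy at most $1+\log(e(a+1))$. So $G\le\log(y+6.1)+2.45$.

The function $y-\log(y+6.1)$ is increasing for $y\ge-2.55$, and $\log k+6.1\le2\log(8k)$. Treating $y\le\log k$ and $y>\log k$ separately gives
$$y-\log(y+6.1)\ge\log k-2\log\log(8k)-7.7 .$$
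Substituting into (4) and (11), we obtain
$$R_C\ge R_0+\log k+\log m-2\log\log(8k)-13 .\tag{12}$$
Finally, $R_0+1\le4m$. ∎

## VII. Summary

In a finite game against an opponent with $k$ pure strategies, unpredictability costs at most $\log k+\log(R_0+1)+3$ bits per iteration beyond mutual information. A stationary strategy, described losslessly, attains this bound. Layering, non-stationary coding, and use of past states can therefore improve on Cuff's rate by at most this amount.

Against an informed opponent, the password games show that the full cost can be unavoidable, up to 16 bits. The circulation games show that the full amount can also be gained over Cuff's rate, up to $2\log\log(8k)+20$ bits. Both families have rates at least of order $\log k$. We have not determined the worst case at lower rates or against an uninformed opponent, nor whether the $\log\log k$ term in the second statement is needed.

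## References

[1] P. Cuff, "State information in Bayesian games," Allerton Conference, 2009. arXiv:0911.0874.

[2] A. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[3] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] A. Neyman and D. Okada, "Repeated games with bounded entropy," *Games and Economic Behavior*, vol. 30, 2000.

[6] R. Lipton and N. Young, "Simple strategies for large zero-sum games with applications to complexity theory," STOC, 1994.

[7] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] M. Braverman and A. Garg, "Public vs private coin in bounded-round information," ICALP, 2014.

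[9] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[10] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[11] K. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[12] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[13] G. Hinton and D. van Camp, "Keeping the neural networks simple by minimizing the description length of the weights," COLT, 1993.

[14] O. Gossner, P. Hernández, and A. Neyman, "Optimal use of communication resources," *Econometrica*, vol. 74, 2006.
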